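# The Precision Threshold of Best-Response Dynamics in Equal-Power Random Interference Games on a Thin Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistritz and Leshem showed that, for each fixed $\varepsilon>0$, $\varepsilon$-approximate best-response dynamics converge quickly in asymptotically almost all geometric interference games of moderate load. We ask how small $\varepsilon$ may be. We consider $N$ players and $K$ channels, with equal powers, omnidirectional antennas, nearest-neighbor destinations and a path-loss exponent $\alpha>2$. The players are uniform in a fixed, sufficiently thin annulus, and the load $N/K$ lies between a large constant and $\sqrt N$. In this setting, convergence from every initial profile has a threshold at $\varepsilon$ of order $(\log N/K)^{(\alpha+1)/2}$. For $\varepsilon$ between a large multiple of this value and a small constant, with high probability every run ends within $O(N^{3/2})$ moves. Below a small multiple, and in particular for exact best response, with high probability the realized game simulates a given linear-space Turing machine on all inputs of length up to a constant times $N/K$. Only the initial profile depends on the input. Hence almost every such game has a best-response cycle with no exit. It also has a profile from which the only path to equilibrium has length $2^{\Omega(N/K)}$.

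## I. Introduction

A simple way to allocate channels in a wireless network is to let each device move to the channel on which it measures the least interference. This rule is known as best-response (BR) dynamics, and its rest points are the pure Nash equilibria (PNE) of the channel selection game. The rule is useful only if it stops within a reasonable time.

When interference is symmetric, the total interference is a potential function and the dynamics stop. Without symmetry, three players already suffice to prevent convergence [2]. Worse behavior is known in other classes of games. Every improving path from a given profile of a congestion game can be exponentially long [3]. The dynamics can be caught in a sink equilibrium, a set of profiles that they never leave [4], and basic questions about such sets are PSPACE-hard [5], [6]. In all these examples the payoffs are designed for the purpose.

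Randomness often removes such behavior. Randomly perturbing all pairwise weights makes local search for a maximum cut, which is the symmetric game with two channels, run in polynomial time [7]. Among generic games with many players that have a PNE, almost all are weakly acyclic, meaning that some BR path leads from every profile to a PNE [8].

The work closest to ours is by Bistritz and Leshem [1]. They place $N$ players at random in a planar region and let a player switch channels only when it can gain more than $\varepsilon$. For every fixed $\varepsilon>0$ and every load $N/K=o((N/\log N)^{\alpha/(\alpha+2)})$, they prove that with high probability the sum-rate is a submartingale. The dynamics then reach an approximate equilibrium quickly from every initial profile. They note that interference games that are not weakly acyclic can be constructed, and they introduce the random model to study typical games instead. It is natural to ask whether a typical game needs the tolerance $\varepsilon$ at all.

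We show that it does. We work in a special case of the model of [1]: equal powers, omnidirectional antennas, nearest-neighbor destinations, $\alpha>2$, a thin annulus, and a load between a large constant and $\sqrt N$. There the tolerance needed for convergence from every profile is, up to constant factors,
$$
\varepsilon_N^*=\left(\frac{\log N}{K}\right)^{\frac{\alpha+1}{2}} .
$$
The drift estimate of [1] requires $\varepsilon$ to be at least of order $(N/K)(\log N/N)^{\alpha/(\alpha+2)}$. For constant load and $\alpha=3.5$, this is about $N^{-0.64}$, while $\varepsilon_N^*$ is about $N^{-2.25}$.

Below the threshold, the phenomena known from designed games occur in almost every realization. There are cycles with no exit, and there are forced paths whose length is exponential in the load. These lower bounds concern initial profiles chosen after the locations are drawn. We make no claim about a random initial profile.

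The upper bound is a near-potential argument in the spirit of [9]. The lower bound faces two difficulties. First, we cannot choose any channel gain, and every player must be accounted for. We assign nearly all players to lattice-like reuse patterns that none of them wants to leave, and let the rest move between vacancies in these patterns. Second, the game is symmetric up to a vanishing error, so a long computation must proceed almost entirely through ties. We build a circuit in which every move is a tie to leading order, decided by the direction from a transmitter to its receiver. Computing on a flat energy landscape under a weak bias is an idea of Bennett [10], and storing data in overlapping clock phases goes back to parametron logic [11].

Section II gives the model and Section III states the main result. Section IV treats tolerances above the threshold. Section V constructs the circuit, and Section VI places it in the random game. Section VII derives the consequences for convergence time, and Section VIII concludes. Three technical proofs appear in the appendices.

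## II. Random Interference Games

### A. System Model

The locations $x_1,\dots,x_N$ are independent and uniform in a closed annulus $\mathcal D\subset\mathbb R^2$ of area $1/\lambda$. The ratio of its radii is $1+w$, where $w$ does not depend on $N$. The destination of player $n$ is its nearest neighbor, whose location we denote by $y_n$. The gain over distance $d$ is $Gd^{-\alpha}$ with $\alpha>2$, and the noise variance is $N_0$. Every player uses the maximal power of [1], which is $P_0(\log N/N)^{\alpha/2}$, and chooses one of $K$ channels. Logarithms without a subscript are natural.

We write $l=N/K$ for the load and assume that $l_0\le l\le\sqrt N$ for a constant $l_0$. These loads satisfy the condition of [1]. An event holds *with high probability* if its probability tends to 1 as $N\to\infty$.

From now on we rescale distances so that $\mathcal D$ has area $l$. There are then $K$ players per unit area on average. Put
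$$
r=\sqrt{\frac{\log N}{K}},\qquad \Gamma=\frac{GP_0\lambda^{\alpha/2}}{N_0}\,r^{\alpha},
$$
so that $\varepsilon_N^*=r^{\alpha+1}$. The interference and utility of player $n$ on channel $k$ are
$$
I_n(k,\mathbf a_{-n})=\sum_{m\ne n:\,a_m=k}|x_m-y_n|^{-\alpha},\qquad
u_n=\log_2\left(1+\frac{\Gamma|x_n-y_n|^{-\alpha}}{1+\Gamma I_n}\right).
$$
The interference is infinite on the channel used by the destination itself.

### B. Typical Geometry

The next two lemmas contain all the probabilistic facts that we use.

**Lemma 1.** *With high probability:*

1. *$|x_n-y_n|\le 2r$ for every $n$.*
2. *The empirical distribution of the players can be coupled with the uniform distribution on $\mathcal D$ so that coupled points are always within distance $o(1)$.*

*Proof:* For large $N$, a disk of radius $2r$ centered in $\mathcal D$ meets $\mathcal D$ in area at least $4r^2$. Part 1 therefore fails with probability at most $N(1-4\log N/N)^{N-1}\to0$.

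For Part 2 we use [12, Theorem 1.1], which extends the grid matching theorem of [13]. For $N$ uniform samples from a fixed bounded connected planar domain with Lipschitz boundary, it gives with high probability such a coupling with distance $O(N^{-1/2}\log^{3/4}N)$. After rescaling, this distance is $O(K^{-1/2}\log^{3/4}N)=o(1)$. ∎

By Part 1, every signal-to-noise ratio $\Gamma|x_n-y_n|^{-\alpha}$ is bounded below by a positive constant. Differentiating the utility gives, for some constant $c_0>0$,
$$
-\frac{\partial u_n}{\partial I_n}\le\frac32\Gamma\ \text{ always},\qquad
-\frac{\partial u_n}{\partial I_n}\ge c_0\Gamma\ \text{ if }\Gamma I_n\le1. \tag{1}
$$

The second lemma says that a bounded configuration of links, if it is allowed to slide slightly, can be found among the players with an error much smaller than the link length.

**Lemma 2.** *Fix an integer $j_0$ and $\sigma\in(0,\frac12)$, and put $\ell=r/\sqrt{100\pi j_0}$. With high probability the following holds simultaneously for all $j\le j_0$, all points $z_1,\dots,z_j\in\mathcal D$ at distance at least 1 from each other and from the boundary, all velocities $\dot z_i$ with $\frac12\le|\dot z_i|\le2$, and all unit vectors $\xi_i$. There are $\tau\in[0,K^{-1/3}]$ and players $n_1,\dots,n_j$ such that, for every $i$,*
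$$
|x_{n_i}-z_i-\tau\dot z_i|\le\sigma\ell,\qquad |y_{n_i}-x_{n_i}-\ell\xi_i|\le2\sigma\ell .
$$

*Proof:* See Appendix A. ∎

## III. Approximate BR Dynamics

We use the dynamics of [1] and also allow $\varepsilon=0$.

**Definition 1.** A channel is *$\varepsilon$-best* for a player if its utility is within $\varepsilon$ of the largest available utility. A profile is an *$\varepsilon$-PNE* if every player uses an $\varepsilon$-best channel. In the *$\varepsilon$-BR dynamics*, one player acts in each turn. It keeps its channel if that channel is $\varepsilon$-best. Otherwise it makes a *move* to a uniformly random $\frac\varepsilon2$-best channel.

The acting player is drawn uniformly from a set given by a schedule. As in [1], we assume that this set contains a player who wants to move whenever there is one. We count moves and ignore idle turns.

A *linear bounded automaton* is, for us, a deterministic Turing machine whose head stays on the cells that hold its input. The two end cells are marked.

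**Theorem 1 (Main Result).** *Fix $\alpha>2$, the constants $G,P_0,N_0,\lambda$, and a linear bounded automaton $M$. For every sufficiently small $w>0$ there are positive constants $l_0,c,C,\varepsilon_0$, with $cl_0\ge1$, such that if $l_0\le l\le\sqrt N$ then the game of Section II has both of the following properties with high probability.*

1. *For every $\varepsilon\in[C\varepsilon_N^*,\varepsilon_0]$, every initial profile and every schedule, the $\varepsilon$-BR dynamics reach an $\varepsilon$-PNE within $CN(1+r^\alpha/\varepsilon)=O(N^{3/2})$ moves.*

2. *For every input $W$ with $1\le|W|\le cl$ there is a profile $\mathbf a(W)$ from which the $\varepsilon$-BR dynamics make one and the same sequence of moves for all $\varepsilon\in[0,c\varepsilon_N^*]$ and all schedules. If $M$ does not halt on $W$, this sequence never reaches an $\varepsilon$-PNE. If $M$ halts after $T$ steps, it reaches an exact PNE, and does so after at least $T$ moves. Among inputs of a given length, each player's channel in $\mathbf a(W)$ depends on a bounded number of symbols of $W$.*

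We complete the proof at the end of Section VI. Taking an automaton that never halts shows that the lower limit on $\varepsilon$ in Part 1 is optimal up to a constant factor.

## IV. Convergence Above the Threshold

Replacing each receiver by its own transmitter makes the game symmetric. The resulting error is too small to reverse a move that gains much more than $\varepsilon_N^*$.

**Lemma 3.** *For large $N$, Part 1 of Theorem 1 holds on the event of Lemma 1.*

*Proof:* By Lemma 1, every disk of radius $\frac14$ contains at most $K/2$ players. So at least $K/2$ channels have no transmitter within $\frac14$ of $y_n$. Since $\alpha>2$, their total interference at $y_n$ is $O(K)$. Hence every player always has a channel with interference $O(1)$.

Put $\gamma=\varepsilon/(3\Gamma)$. A move gains more than $\varepsilon/2$ and ends on an $\frac\varepsilon2$-best channel. If $\varepsilon_0$ is small, (1) therefore gives
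$$
I_{\rm new}\le U:=C_1(1+\gamma),\qquad I_{\rm old}\ge I_{\rm new}+\gamma
$$
for a constant $C_1\ge1$.

Let $\kappa(d)=\min(d^{-\alpha},2U)$. If we compute interference with $\kappa$, the new value is unchanged, and the old value is still at least $\min(I_{\rm old},2U)\ge I_{\rm new}+\gamma$. The function $\log\kappa$ has Lipschitz constant $\alpha(2U)^{1/\alpha}$. Thus $\kappa(|x_m-x_n|)$ and $\kappa(|x_m-y_n|)$ differ by a factor of at most $e^\zeta$, where $\zeta=2r\alpha(2U)^{1/\alpha}$.

For $\gamma\le1$ we have $\zeta U=O(r)$. For $\gamma\ge1$ we have $\zeta U=O(r\gamma^{1+1/\alpha})=O(\varepsilon^{1/\alpha}\gamma)$. So $\zeta U\le\gamma/8$ if $C$ is large and $\varepsilon_0$ is small. In particular, $\zeta\le\frac18$.

Let $\Phi$ be the sum of $\kappa(|x_m-x_n|)$ over unordered pairs that share a channel and include a player who has already moved. It is nonnegative and initially zero. The first move of a player raises $\Phi$ by at most $e^\zeta U\le2U$. Every later move of that player lowers it by at least
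$$
e^{-\zeta}(I_{\rm new}+\gamma)-e^{\zeta}I_{\rm new}\ge\gamma-4\zeta U\ge\gamma/2 .
$$
There are therefore at most $N+4NU/\gamma=O(N(1+r^\alpha/\varepsilon))$ moves. This is $O(N/r)=O(N^{3/2})$. ∎

## V. A Circuit Driven by Ties

In this section we describe an ideal system of players, each restricted to two channels, and show that it can simulate $M$.

### A. Circuits

**Definition 2.** A *circuit* is a directed graph whose vertices lie in $\mathbb Z^2$ and whose arcs have length 1, with the following structure.

- Each vertex has one incoming and one outgoing arc, except that a *fork* has two outgoing arcs and a *merge* has two incoming arcs. The two out-neighbors of a fork are *rivals*, as are the two in-neighbors of a merge.
- Some arcs $(i,o)$ are *inverting*. Each has an additional vertex $e$ off the lattice, called its *apex*, at distance $2^{-1/\alpha}$ from both $i$ and $o$. All vertices other than these triples $i,e,o$ are *plain*.
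- Some arcs are paired into *locks*. Each lock consists of a *guard* arc and a *control* arc.

Along directed paths, forks, merges, inverting arcs and lock arcs are at least three arcs apart. The only exception is that the tail of a guard may be an out-neighbor of a fork.

Give each arc a channel. Two arcs get the same channel exactly when they share a tail, share a head, or form a lock. Each vertex $v$ is a player. It is *high* ($s_v=1$) when it uses the channel of its incoming arcs, and *low* ($s_v=0$) when it uses the channel of its outgoing arcs. An apex is high on the channel of its inverting arc and low on a channel of its own.

Let $\mathrm{in}_v$, $\mathrm{out}_v$ and $\mathrm{riv}_v$ count the high in-neighbors, out-neighbors and rivals of $v$. Suppose that $u$ causes interference $|u-v|^{-\alpha}$ to $v$, and ignore interference between the two arcs of a lock. Up to an additive constant for each vertex, the interference on the high channel minus that on the low channel is
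$$
\begin{aligned}
\Delta_v&=1-\mathrm{in}_v-\mathrm{out}_v+\beta_v\,\mathrm{riv}_v\qquad(v\text{ plain}),\\
\Delta_i&=2-\mathrm{in}_i-s_o-2s_e,\qquad
\Delta_e=2(s_o-s_i),\qquad
\Delta_o=2s_e-s_i-\mathrm{out}_o .
\end{aligned}\tag{2}
$$
Here $\beta_v\ge2^{-\alpha}$, because rivals are within distance 2. We name the following cases, in each of which (2) vanishes.

| Vertex | Variables | Rising tie | Falling tie |
|---|---|---|---|
| plain $v$ | $(\mathrm{in}_v,\mathrm{out}_v,\mathrm{riv}_v)$ | $(1,0,0)$ | $(0,1,0)$ |
| $i$ | $(\mathrm{in}_i,s_e,s_o)$ | $(1,0,1)$ | $(0,1,0)$ |
| $e$ | $(s_i,s_o)$ | $(1,1)$ | $(0,0)$ |
| $o$ | $(s_i,s_e,\mathrm{out}_o)$ | $(0,0,0)$ | $(1,1,1)$ |

A vertex is *disturbed* if it is an endpoint of a lock arc and the other arc of that lock has a high endpoint. We require three things of the players' strict preferences.

- **(P1)** A vertex $v$ prefers high if $\Delta_v\le-2^{-\alpha}$, and low if $\Delta_v\ge2^{-\alpha}$.
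- **(P2)** An undisturbed vertex prefers high at a rising tie, and low at a falling tie.
- **(P3)** The tail of a guard prefers low at a rising tie if both endpoints of its control are high.

### B. A Ring of Registers

We may assume that $M$ begins with three idle steps. Put $L=|W|+2$. Write the successive configurations of $M$ one after another, each preceded by a separator, with the machine's state recorded in the scanned cell. A cell's next content is determined by the cell and its two neighbors. The resulting sequence therefore satisfies
$$
\omega_{t+L}=f(\omega_t,\omega_{t+1},\omega_{t+2}) \tag{3}
$$
for a function $f$ that depends only on $M$. Encode the symbols in binary. Fix a Boolean circuit that computes $f$ and a *halting bit*, which indicates that the output records a halting state. We may take each of its gates to compute $A\wedge B$, where $A$ and $B$ are possibly negated inputs or earlier gates.

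We represent such a *gate* as follows. An entry path leads to a fork with branches labeled "$A$ true" and "$A$ false". The first branch leads to another fork with branches labeled "$B$ true" and "$B$ false". The branch "$B$ true" continues as a path called the *1-rail*. The two branches labeled false merge into a path called the *0-rail*. The two rails then merge into an exit path.

The second arc of each of the four branches is a guard. Its control lies in the gate that supplies the tested value, on the rail that contradicts the label.

A *register* consists of these gates joined in series, in order of evaluation, followed by a final path. The final path contains one more guard, the *stop*, whose control lies on the 1-rail of the halting bit. The circuit $\mathcal C_L$ is a ring of registers $\mathcal R_j$, with $j$ taken modulo $2L+1$. An inverting arc joins the last vertex of $\mathcal R_j$ to the first vertex of $\mathcal R_{j+1}$. The three arguments of $\mathcal R_j$ are supplied by the output gates of $\mathcal R_{j+1}$, $\mathcal R_{j+3}$ and $\mathcal R_{j+5}$.

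We draw $\mathcal C_L$ with $O(L)$ vertices and the following two properties, whose constants depend only on $M$.

- **(G1)** In every lock, the distances between the endpoints of the guard and those of the control lie between 8 and a constant. The head of the control is farther than its tail from the tail of the guard.
- **(G2)** There are disjoint paths of plain vertices, each forming three sides of a unit square, whose two middle vertices we call *hinges*. Hinges are neither forks nor merges. Deleting them leaves connected *pieces* of bounded size, where an apex belongs to the piece of its arc.

To obtain this drawing, give each gate and each final path a square box of large constant side. Add a box containing a plain path if needed to make the number of boxes even. Arrange the boxes along a cycle in a grid of boxes. Any rectangular grid with even sides and enough boxes will do, since such a grid has cycles of every even length from 4 to its size.

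A gate is planar, has maximum degree 3, and has its entry and exit on the outer face. It can therefore be drawn in its box. Draw each rail with sufficiently many well-separated arcs in each of the four directions, at distance at least 8 from the boundary of the box. A guard and its control lie in different boxes at bounded distance, so one of these directions gives (G1). Placing a pair of hinges at the entry of each box gives (G2).

**Lemma 4.** *Suppose that the vertices of $\mathcal C_L$ satisfy (P1)–(P3). For each input $W$ of length $L-2\ge1$ there is a state from which at most one vertex wants to switch at any time. The resulting run is infinite if $M$ does not halt on $W$. If $M$ halts after $T$ steps, the run is finite and has at least $T$ moves. Each vertex's initial state depends on a bounded number of symbols of $W$.*

*Proof:* We first describe a run and then check that the preferences force it.

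*The run.* A register is *clear* if all its vertices are low. It is *set* for a triple of arguments if its high vertices form the path, from its first to its last vertex, that takes the correct label at each fork. It then *holds* the value of $f$ on that triple.

Initially, let $\mathcal R_{2t-1}$ be set for $(\omega_t,\omega_{t+1},\omega_{t+2})$, for $1\le t\le L$. Let the other registers be clear, and let $s_e=s_i$ at every inverting arc. Thus $\mathcal R_1,\mathcal R_3,\dots,\mathcal R_{2L-1}$ hold $\omega_{L+1},\dots,\omega_{2L}$. None of these symbols is halting, because of the idle steps.

The run sets $\mathcal R_0$ by raising its path one vertex at a time. By (3), this register then holds $\omega_{2L+1}$. The next apex switches, $\mathcal R_1$ is cleared from its first vertex to its last, and the following apex switches. This restores the initial situation, shifted by two registers and one symbol, and the run continues in the same way. If a halting bit equals 1, the run ends just before the tail of the stop would rise.

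*Locks.* The two arcs of a lock never have high endpoints at the same time. Indeed, a guard is raised only if its control is off the path in the control's register. This settles the case of a control in the same register. Otherwise the guard is in $\mathcal R_j$ and the control is in $\mathcal R_{j+d}$, with $d\in\{1,3,5\}$. After $\mathcal R_j$ is set, $\mathcal R_{j+d}$ is cleared, and it is not set again until $\mathcal R_j$ is clear. The same applies initially, since each register that supplies a set register is either clear or holds the argument that was used.

*Plain vertices.* In each register, the high vertices always form an initial or final segment of a single path. A high plain vertex is undisturbed, has no high rival, and has at least one high neighbor. By (P1) and (P2), it wants to fall exactly when it has no high in-neighbor. This is exactly when it is next in the run.

A low plain vertex $v$ has $\mathrm{in}_v+\mathrm{out}_v\le1$. If it has a high rival or no high neighbor, it stays low by (P1). Otherwise it is at a tie, and there are two cases.

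- At a falling tie, $v$ is undisturbed. To see this, suppose that $v$ lies on a lock arc. Its out-neighbor is then not a merge, so $v$ has just fallen, and the other arc of the lock is still low. Thus $v$ stays low by (P2).
- At a rising tie, an in-neighbor of $v$ has just risen. If $v$ is next in the run, it is undisturbed and rises by (P2). Otherwise it starts a branch with an incorrect label, or it is the tail of a stop whose halting bit is 1. Both endpoints of its control are then high, and it stays low by (P3).

*Inverting arcs.* The string $(\mathrm{in}_i,s_i,s_e,s_o,\mathrm{out}_o)$ cycles through the ten values below, down the left column and then down the right. The arrows ↑ and ↓ mark rising and falling ties.

| State | $(\Delta_i,\Delta_e,\Delta_o)$ | State | $(\Delta_i,\Delta_e,\Delta_o)$ |
|---|---|---|---|
| 00011 | (1, 2, −1) | 11100 | (−1, −2, 1) |
| 10011 | (↑, 2, −1) | 01100 | (↓, −2, 1) |
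| 11011 | (↑, ↑, −2) | 00100 | (↓, ↓, 2) |
| 11111 | (−2, ↑, ↓) | 00000 | (2, ↓, ↑) |
| 11101 | (−1, −2, ↓) | 00010 | (1, 2, ↑) |

In each state, (P1) and (P2) show that one of $i,e,o$ wants to switch exactly when it is next in the run.

Each step of $M$ takes at least one move, and each initial register depends on three symbols of (3). The remaining claims follow. ∎

## VI. Embedding the Circuit in the Random Game

The players outside the circuit must never want to move. It is natural to let the channels be the translates of one lattice, but this is unstable at a boundary. A player in the first row prefers a nearby translate whose first row falls just outside the region. We avoid this by shifting alternate columns in opposite directions.

**Definition 3.** For $b\in\mathbb R$ and $t\in[0,1]$, the *pattern* $X(b,t)$ is the subset
$$
\{(b+i,\;t_i+j):\ i\in\mathbb Z,\ j=0,1,2,\dots\}
$$
of the closed upper half-plane, where $t_i=t$ for even $i$ and $t_i=1-t$ for odd $i$. For any set $X$, write $F_X(z)=\sum_{x\in X}|x-z|^{-\alpha}$. Put $F_0=F_{\mathbb Z^2\setminus\{0\}}(0)$.

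**Lemma 5.** *For every $\alpha>2$ there is $\mu\in(0,1]$ with the following properties.*

1. *For all patterns $X,X'$ and all $z\in X$,*
$$
F_{X\setminus\{z\}}(z)\le F_0,\qquad F_{X'}(z)\ge F_{X\setminus\{z\}}(z)+\mu .
$$
2. *For all $z\in\mathbb R^2$, $\;F_{\mathbb Z^2\setminus\{0\}}(z)\ge F_0+\mu\min(|z|^2,1)$.*

*Proof:* See Appendix B. ∎

Part 1 says that a player prefers its own pattern to any other, even at the boundary. Part 2 says that a vacancy in the square lattice offers interference no lower than $F_0$. Moving one neighbor slightly toward the vacancy therefore makes it unattractive to every player in an intact pattern. The exact position of that neighbor also lets us set the additive constants in (2).

**Lemma 6.** *Under the assumptions of Theorem 1, there is a constant $c'>0$ such that the following holds with high probability for all $3\le L\le cl+2$. One can choose an active player for each vertex of $\mathcal C_L$, and a fixed channel for every other player, so that in every state of the circuit:*

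1. *Every inactive player uses its unique best channel.*
2. *Every active player has bounded interference on its two channels. On any other channel its interference exceeds both values by at least $c'r$.*
3. *Conditions (P1)–(P3) hold, and each preference they specify has an interference margin of at least $c'r$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* Part 1 is Lemma 3. For Part 2, apply Lemma 6 with $L=|W|+2$, and let $\mathbf a(W)$ put the active players in the state given by Lemma 4.

By (1), an interference margin of $c'r$ over a bounded interference gives a utility margin of at least $c_0c'\Gamma r$. For small $c$, this exceeds $c\varepsilon_N^*$. Hence, at each stage of the run of Lemma 4, the next vertex is not on an $\varepsilon$-best channel, and its other channel is its only $\frac\varepsilon2$-best one. Every other player uses its unique best channel. The dynamics therefore follow that run under every schedule. If the run ends, every player uses its best channel. ∎

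## VII. Convergence Time and Sink Equilibria

Suitable choices of the automaton show that the behavior found in [3]–[6] for designed games is typical here.

**Proposition 1.** *Fix $\alpha>2$ and a sufficiently small $w$. There are constants $l_0,c>0$ such that the following hold for the game of Section II, whenever $l_0\le l\le\sqrt N$ and $0\le\varepsilon\le c\varepsilon_N^*$.*

1. *With high probability, the $\varepsilon$-BR dynamics have a cycle that no improving move leaves. In particular, the game is not weakly acyclic.*
2. *With high probability, there is a profile from which the dynamics converge, but only after at least $2^{\lfloor cl\rfloor}$ moves under every schedule.*
3. *Suppose also that $l\ge N^\beta$ for a fixed $\beta>0$. Suppose that, with probability bounded away from zero, the realized game admits a Boolean circuit of size $N^{O(1)}$ that decides from the initial profile whether the dynamics converge. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

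*Proof:* Use one automaton with three kinds of input. On the input $0$ it loops. On the input $1^j$ it runs a binary counter and halts after at least $2^j$ steps. On an input consisting of the symbol $2$ and a quantified Boolean formula, it evaluates the formula in linear space and halts exactly when the formula is true.

The run from $\mathbf a(0)$ is deterministic and infinite, so it enters a cycle. At each profile of the run, the prescribed move is the only improving move. This proves Part 1. The input $1^{\lfloor cl\rfloor}$ proves Part 2.

For Part 3, given an input length, choose $N$ polynomial in that length so that $cl$ exceeds it. Fix a realization that satisfies both Theorem 1 and the supposition. The map $W\mapsto\mathbf a(W)$ has circuits of polynomial size, since each coordinate depends on a bounded number of symbols. Composing the two circuits decides the truth of quantified Boolean formulas, which is PSPACE-complete. ∎

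For example, take the load $l=\sqrt N$, which is mentioned in [1]. Changing $\varepsilon$ by a constant factor then takes the longest convergent run of the same realized game from $O(N^{3/2})$ moves to $2^{\Omega(\sqrt N)}$ moves. At constant load, Part 1 still applies, but the bound in Part 2 is only a constant.

## VIII. Conclusion

The tolerance in the convergence theorem of [1] cannot be removed. With equal powers, omnidirectional antennas and nearest-neighbor destinations on a thin annulus, for $\alpha>2$ and loads between a large constant and $\sqrt N$, it can be lowered to order $(\log N/K)^{(\alpha+1)/2}$ and no further. Below that value, the small displacement between a transmitter and its receiver is enough to drive a general space-bounded computation in almost every realization.

We have not proved the lower bound for other regions, for power control, or for a random initial profile. It also remains open whether convergent runs of superpolynomial length exist at constant load.

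## Appendix A: Proof of Lemma 2

First let the players form a Poisson process of intensity $K$ on $\mathcal D$, and fix the parameters $(z_i,\dot z_i,\xi_i)$. Consider the multiples $\tau$ of $20\ell$ in $[0,K^{-1/3}]$. Since $K\ge\sqrt N$, there are at least $N^{1/12-o(1)}$ of them. The disks of radius $2\ell$ about the points $z_i+\tau\dot z_i$ are pairwise disjoint and lie in $\mathcal D$.

Call $\tau$ successful if, for every $i$, the corresponding disk contains exactly two players: one within $\sigma\ell/2$ of its center, and one within $\sigma\ell/2$ of its center plus $\ell\xi_i$. The second player is then the nearest neighbor of the first. For large $N$, the probability of success is
$$
\left[\left(\pi K\sigma^2\ell^2/4\right)^2e^{-4\pi K\ell^2}\right]^j\ge e^{-4\pi K\ell^2j_0}=N^{-1/25}.
$$
Different values of $\tau$ are independent. Hence all of them fail with probability at most $\exp(-N^{1/25})$.

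Take a union bound over a $1/N$-net of the parameters, which has size $N^{O(j_0)}$. Rounding to the net changes positions by $O(1/N)=o(\ell)$, which the stated tolerances absorb. Finally, condition on there being exactly $N$ players. This multiplies the failure probability by $O(\sqrt N)$. ∎

## Appendix B: Proof of Lemma 5

We use the representation
$$
d^{-\alpha}=c_\alpha\int_0^\infty e^{-sd^2}s^{\alpha/2-1}\,ds,\qquad c_\alpha>0, \tag{4}
$$
which is a standard tool for lattice energies (see, e.g., [14]). Fix $s>0$ and put $q=e^{-s}$ and $g(x)=e^{-sx^2}$. Let $E(x)$ and $O(x)$ be the sums of $g(x-i)$ over even and odd integers $i$. Put $\theta=E+O$ and $\phi=E-O$. Poisson summation gives
$$
\theta(x)=\sqrt{\frac\pi s}\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2/s}\cos2\pi kx\Big),\qquad
\phi(x)=2\sqrt{\frac\pi s}\sum_{k\ge1\text{ odd}}e^{-\pi^2k^2/(4s)}\cos\pi kx. \tag{5}
$$
In particular, $\theta\le\theta(0)$ and $|\phi|\le\phi(0)$.

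For $s\le\log4$ we have
$$
\theta(0)\le1.002\sqrt{\pi/s},\qquad \phi(0)\le0.508, \tag{6}
$$
$$
\theta(0)\big(\theta(0)-\theta(x)\big)\le\min\big(0.008,\ 0.06\,sx^2\big). \tag{7}
$$
For (7), use $1-\cos y\le\min(2,y^2/2)$ in (5). After division by the right-hand sides, all the resulting expressions increase with $s$ on this range. It therefore suffices to check $s=\log4$, where $\sum_{k\ge1} k^2e^{-\pi^2k^2/s}<0.00082$ and $\phi(0)\le1-2q+2q^4<0.508$.

For $s\ge\log4$ we have
$$
\cosh(2sx)\ge e^{2sx^2}\qquad\text{for }|x|\le\tfrac12. \tag{8}
$$
Indeed, $\log\cosh(2sx)$ is concave in $x^2$, equality holds at $x=0$, and $\cosh s\ge e^s/2\ge e^{s/2}$.

### A. Comparing Two Patterns

Write $G_X(z)=\sum_{z'\in X}e^{-s|z'-z|^2}$ and $A_t=\sum_{j\ge0}g(t+j-y)$, where $z=(x,y)$. Then
$$
G_{X(b,t)}(z)=E(x-b)A_t+O(x-b)A_{1-t}\le\theta(0)^2. \tag{9}
$$
By (4), this gives $F_{X\setminus\{z\}}(z)\le F_0$. For the other inequality, it suffices to show that $G_{X'}(z)\ge G_X(z)-1$ for all $s$, with a gap of at least $0.04$ when $s\le\log4$.

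*Case 1: $s\le\log4$.* Put $S_t=(A_t+A_{1-t})/2$ and $D_t=(A_t-A_{1-t})/2$. The expression in (9) equals $\theta S_t+\phi D_t$. Let $h(v)=g(v-y)$. The difference $A_t-A_{1-t}$ is, up to sign, an integral of $h'$ over disjoint intervals. The positive and negative parts of $h'$ each have integral 1, so $|D_t|\le\frac12$.

Let $a=|t-\frac12|\ge a'=|t'-\frac12|$. Taylor's formula gives $S_t-S_{t'}=\int_0^\infty\kappa h''$, where $\kappa$ has period 1 and
$$
\kappa(\tfrac12+v)=\tfrac12\big[(a-|v|)_+-(a'-|v|)_+\big]\qquad\text{for }|v|\le\tfrac12 .
$$
Its mean $\bar\kappa$ lies in $[0,\frac18]$. The function $v\mapsto\int_0^v(\kappa-\bar\kappa)$ vanishes at all multiples of $\frac12$ and has second derivative bounded by $\frac12$. Its absolute value is therefore at most $\frac1{64}$.

We have $\max|g'|=\sqrt{2s/e}$ and $\int|g'''|=(4+16e^{-3/2})s\le7.58s$. Integrating by parts and using (6),
$$
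\theta(0)\,|S_t-S_{t'}|\le1.002\sqrt{\frac\pi s}\left(\frac18\sqrt{\frac{2s}e}+\frac{7.58\,s}{64}\right)\le0.44 .
$$
Together with $S_t\le\theta(0)$, (6) and (7), this gives
$$
|G_X(z)-G_{X'}(z)|\le0.44+0.008+0.508<0.96 .
$$

*Case 2: $s\ge\log4$, so that $q\le\frac14$.* The product $EO$ has period 1. For $|x|\le\frac12$, (8) gives
$$
E(x)O(x)\ge g(x)\big(g(1-x)+g(1+x)\big)=2qe^{-2sx^2}\cosh(2sx)\ge2q .
$$
Let $X'=X(b,t)$. We may assume $t\le\frac12$, since $X(b,t)=X(b+1,1-t)$. By the inequality of arithmetic and geometric means,
$$
G_{X'}(z)\ge\sqrt{8qA_tA_{1-t}} . \tag{10}
$$

Suppose first that $y\ge\frac12$. Some point $1-t+j$ is within $\frac12$ of $y$, so $A_{1-t}\ge q^{1/4}$. Also, $y$ lies between two consecutive points $t+j$. Hence, for some $|v|\le\frac12$,
$$
A_t\ge2q^{1/4}e^{-sv^2}\cosh(sv)\ge\min(2q^{1/4},1+q)\ge\tfrac74q^{1/4}.
$$
The middle step uses log-concavity in $v^2$. By (10), $G_{X'}(z)\ge\sqrt{14}\,q^{3/4}$. On the other hand, $\theta(0)\le1+2.04q$, so
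$$
G_X(z)-1\le\theta(0)^2-1\le5.13q\le3.63q^{3/4}<\sqrt{14}\,q^{3/4}.
$$

Suppose now that $y<\frac12$, and put $\nu=(1-2y)^2\in[0,1]$. Since $(t-y)^2+(1-t-y)^2\le(1+\nu)/2$, (10) gives $G_{X'}(z)\ge\sqrt8\,q^{(3+\nu)/4}$. The point $z$ is the first in its column of $X$, so
$$
\begin{aligned}
G_X(z)-1&=E(0)A_y-1+O(0)A_{1-y}\\
&\le(1+0.032q)(1+1.02q)-1+(2.001q)(1.26q^{\nu})\le1.07q+2.53q^{1+\nu}.
\end{aligned}
$$
The ratio of the last expression to $q^{(3+\nu)/4}$ is convex in $\nu$. It is at most $2.55$ at $\nu=0$ and at most $1.71$ at $\nu=1$. Both values are less than $\sqrt8$. This proves Part 1.

### B. A Vacancy

Let $z=(z_1,z_2)\in[-\frac12,\frac12]^2$. For $s\le\log4$, (7) gives
$$
\theta(z_1)\theta(z_2)-e^{-s|z|^2}-\big(\theta(0)^2-1\big)\ge1-e^{-s|z|^2}-0.06s|z|^2\ge0.4s|z|^2 .
$$

For $s\ge\log4$, divide $\mathbb Z^2\setminus\{0\}$ into the sets $\{\pm v,\pm v^\perp\}$. The contribution of one such set to the Gaussian sum at $z$ is
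$$
2q^{|v|^2}e^{-s|z|^2}\big[\cosh(2s\,v\cdot z)+\cosh(2s\,v^\perp\!\cdot z)\big]
\ge4q^{|v|^2}e^{-s|z|^2}\cosh(\sqrt2s|v||z|)\ge4q^{|v|^2}.
$$
The first inequality uses the convexity of $\cosh\sqrt{\cdot}$. The second uses $|v|\ge1$ and (8) with $x=|z|/\sqrt2$. The right-hand side is the contribution at the origin.

By (4), $F_{\mathbb Z^2\setminus\{0\}}(z)\ge F_0+\mu_1|z|^2$ on the square, for some $\mu_1>0$. For $z$ outside the square, let $z'$ be an integer translate of $z$ inside it. Then
$$
F_{\mathbb Z^2\setminus\{0\}}(z)=F_{\mathbb Z^2\setminus\{0\}}(z')+|z'|^{-\alpha}-|z|^{-\alpha},\qquad |z|\ge\max(|z'|,\tfrac12).
$$
This is at least $F_0+\mu_1/16$ if $|z'|\ge\frac14$, and at least $F_0+4^\alpha-2^\alpha$ otherwise. Part 2 follows. ∎

## Appendix C: Proof of Lemma 6

We work on the events of Lemmas 1 and 2, where $j_0\ge4$ bounds the size of a piece in (G2). The rest of the argument is deterministic. Constants in $O(\cdot)$ depend only on $\alpha$ and $M$. We choose the parameters in the following order.

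1. Take $\delta$ small compared with $\mu$, and then $\eta$ small compared with $\delta$.
2. Take an even integer $R\ge1/\eta$ such that $R^{2-\alpha}\le\eta$ and $R\sqrt{2^{-2/\alpha}-1/4}$ is within $\eta$ of an integer. Dirichlet's approximation theorem gives arbitrarily large such $R$.
3. Take $\sigma$ small compared with $R^{-\alpha-1}$.
4. Take $w$ and $c$ small, then $l_0$ large, and finally $N$ large.

Let $\mathcal V$ be the vertex set of $\mathcal C_L$, including the apexes.

### A. Sites

Let $\varrho$ be the inner radius of $\mathcal D$, and put $H=\lceil w\varrho\rceil$. For an integer $p$ with $|2p-l/H|\le4$, define the *chart*
$$
\Psi_p(x,y)=\varrho\sqrt{1+(2w+w^2)y/H}\;\big(\cos(\pi x/p),\ \sin(\pi x/p)\big)
$$
from the cylinder $(\mathbb R/2p\mathbb Z)\times[0,H]$ onto $\mathcal D$. It has constant Jacobian, and its two stretch factors are $1+O(w+1/H)$. For small $w$ and large $l_0$, it changes every distance by a factor of at most 2. Moreover, on every ball of radius $R^2$ it is within $\eta$ of an isometry. A point of $\mathcal D$ has the same second coordinate in all charts.

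We will repeatedly use the following observation.

**(∗)** Truncate interference values at $F_0+1$, and consider transmitters that are at least $\frac14$ apart. Moving them and the receiver by at most a small amount $\vartheta$ changes the truncated interference by $O(\vartheta)$. Adding or deleting transmitters farther than $R/5$ from the receiver changes it by $O(\eta)$. So does computing it in a chart instead of in $\mathcal D$.

This holds because the truncated kernel is Lipschitz with derivative $O(d^{-\alpha-1})$, and the transmitters beyond distance $R/5$ contribute $O(R^{2-\alpha})$.

Let $N'$ be the least multiple of $2H$ that is at least $N+|\mathcal V|$. Let $p$ be an integer nearest to $N'/(2HK)$. Since $|N'/(2H)-pK|\le K/2$, we can choose $p_k\in\{p-1,p,p+1\}$ for the channels $k$ so that $2H\sum_kp_k=N'$ and each value is used at least $K/7$ times.

For each of these three groups, partition the unit square into sets of equal area and diameter $O(K^{-1/2})$, one for each channel in the group. Pick a point $(b_k,t_k)$ in the set of channel $k$. The *sites* of channel $k$ are the images under $\Psi_{p_k}$ of the points of $X(b_k,t_k)$ with $0\le i<2p_k$ and $0\le j<H$.

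There are $N'$ sites in all. By construction, the uniform distribution on the sites can be coupled with that on $\mathcal D$ within distance $O(K^{-1/2})$. The reflection $y\mapsto H-y$ replaces $t_k$ by $1-t_k$, so Lemma 5 applies near both boundary circles.

Magnify the circuit by $R$ and draw it on the lattice $\Lambda=(\frac12,\frac12)+\mathbb Z^2$, in the part $H/3\le y\le2H/3$ of the cylinder for $p$. It fits because $c$ is small and $l_0$ is large. By the choice of $R$, rounding an apex to $\Lambda$ moves it by at most $\eta$. Add one spare lattice point in the same part of the cylinder, at distance at least $R$ from the circuit. Call the images of all these points *posts*. They are at least $R/2-O(\eta)$ apart.

For the channels of the circuit, and for $N'-N-|\mathcal V|<2H$ spare channels, use channels with $p_k=p$ and with $(b_k,t_k)$ within $\eta$ of $(\frac12,\frac12)$. Call these channels *special* and the others *ordinary*. There are at least $\eta^2K/7$ candidates. This is enough, because $l\le K$ implies
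$$
|\mathcal V|+H=O(cK). \tag{11}
$$

The *seats* are the following sites: the sites of the two channels of each vertex at its post, and the sites of the spare channels at the spare post. Exactly $N-|\mathcal V|$ sites are not seats. Each seat has a *prop*, which is an adjacent site of the same channel. We take the left neighbor in the chart for a vertex's low seat, and the right neighbor for all other seats.

### B. Active Players

We first choose a link direction for each vertex $v$. Compare a falling tie of $v$ with a rising tie, with $v$ undisturbed in both. The two signed sums that define $\Delta_v$ have equal values. Their gradients with respect to the receiver's position differ, falling minus rising, by a vector that we write as $\alpha\mathbf g$. A term $\pm|u-v|^{-\alpha}$ in the difference contributes $\pm(u-v)/|u-v|^{\alpha+2}$ to $\mathbf g$.

- If $v$ is plain, then $\mathbf g=u-u'$. Here $u$ is the in-neighbor that is high in the rising tie, and $u'$ is the out-neighbor that is high in the falling tie. Take $\xi_v=v-u'$ at a merge and $\xi_v=u-v$ elsewhere. Then $\xi_v\cdot\mathbf g\ge1$ for every such pair of ties.
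- If $v$ is an apex, then $\mathbf g$ is a positive multiple of $i-o$.
- If $v$ is $i$ or $o$, then $\mathbf g$ is the sum of two unit vectors and one vector of length $2^{1+1/\alpha}>2$.

In the last two cases $\mathbf g$ is unique and nonzero, and we take $\xi_v=\mathbf g/|\mathbf g|$. Thus $\xi_v\cdot\mathbf g$ is always bounded below by a positive constant that depends only on $\alpha$. We transfer $\xi_v$ to $\mathcal D$ by an isometry that approximates the chart near the post of $v$.

Place a congruent copy of each magnified piece within $O(\eta)$ of its posts. Apply Lemma 2, with a common unit velocity and the directions $\xi_v$, to obtain the active players of that piece.

Next consider a pair of hinges. Their two outer neighbors have been placed at distance $R+O(\eta)$. Complete these two points to an isosceles trapezoid whose other three sides have length exactly $R$, with the new corners within $O(\eta)$ of the hinges' posts. Give the new corners unit velocities perpendicular to the legs, with equal components along the side that joins them. The three lengths then have zero derivative. During the motion of Lemma 2 they change by $O(K^{-2/3})=o(\ell)$. Apply that lemma to obtain the two players.

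Every active player is now within $O(\eta)$ of its post, and
$$
y_v=x_v+\ell\xi_v+O(\sigma\ell),\qquad |x_u-x_v|=R|u-v|+O(\sigma\ell). \tag{12}
$$
The second relation holds whenever $u$ and $v$ are joined by an arc or belong to the same triple $i,e,o$.

For a state $\mathbf s$, let $J_v(\mathbf s)$ be the interference at $y_v$ from the other active players on the high channel of $v$, minus that on its low channel. Let $\mathbf s^\downarrow$ and $\mathbf s^\uparrow$ be undisturbed falling and rising ties. Rivals and vertices on the other arc of a lock contribute equally to both. Expanding the remaining terms by (12),
$$
J_v(\mathbf s^\downarrow)-J_v(\mathbf s^\uparrow)
=\alpha R^{-\alpha-1}\ell\,\big(\xi_v\cdot\mathbf g+O(\eta)\big)+O(\sigma\ell)\ge4c_1\ell,
$$
where $c_1>0$ is of order $R^{-\alpha-1}$. Hence there is $\chi_v=O(R^{-\alpha})$ such that, for all undisturbed ties,
$$
J_v(\mathbf s^\uparrow)+\chi_v\le-2c_1\ell,\qquad J_v(\mathbf s^\downarrow)+\chi_v\ge2c_1\ell . \tag{13}
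$$
Both left-hand sides are $O(\ell)$. The inactive players will supply the offset $\chi_v$.

### C. Inactive Players

*Initial assignment.* Combine the coupling of Lemma 1 with the coupling for the sites. Any $j$ players then have at least $jN'/N\ge j$ sites within distance $\eta$. By Hall's theorem, the players can be assigned to distinct sites within distance $\eta$. Cancel the assignments of the active players, and of all players assigned to seats or props. This leaves $O(|\mathcal V|+H)$ sites empty.

Divide $\mathcal D$ into *cells*, the chart images of squares of side $1/\lceil1/\eta\rceil$. By Lemma 1, each cell contains at least $\eta^2K/6$ players. Each special channel has at most one player in a cell. By (11), each cell contains enough players on ordinary channels for all the $O(|\mathcal V|+H)$ selections that we make from it below.

Fill each empty special site that is neither a seat nor a prop with such a player from its cell. Fill the props of the spare seats in the same way, using the cell at the position moved by $2\delta$ toward the seat.

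*Tuning the props.* Consider a channel of the circuit. Its seats belong to vertices $v_1,\dots,v_j$, with $j\le4$. Let $\mathbf e_i$ be the unit vector from $y_{v_i}$ toward the corresponding prop. Tentatively place a transmitter at $y_{v_i}+(1-\delta_i)\mathbf e_i$, with $\delta_i\in[\delta,3\delta]$. By (∗), the interference at $y_{v_i}$ from the inactive transmitters on this channel is
$$
h_i=F_0-1+(1-\delta_i)^{-\alpha}+O(\eta).
$$

We want $h_i$ to equal $F_0-1+(1-2\delta)^{-\alpha}$, plus $\chi_{v_i}$ if this is the high channel of $v_i$. Whatever the other coordinates are, $h_i$ is below its target when $\delta_i=\delta$ and above it when $\delta_i=3\delta$. The Poincaré–Miranda theorem states that a continuous map on a box, whose $i$th component has opposite signs on the two $i$th faces, has a zero. So all the targets can be met exactly.

The matrix $(\partial h_i/\partial\delta_{i'})$ has diagonal entries at least $\alpha$ and other entries $O(R^{-\alpha-1})$. Moving each tentative transmitter at unit speed perpendicular to $\mathbf e_i$ changes each $h_i$ at rate $O(R^{-\alpha-1})$. Small corrections along the vectors $\mathbf e_i$ therefore give velocities of norm in $[1,2]$ under which every $h_i$ has zero derivative.

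Lemma 2 now gives actual players that meet all the targets up to an error $O(\sigma\ell+K^{-2/3})=O(\sigma\ell)$. Assign them to the props. They lie at distance at least $\delta/2$ from $\Psi_p(\Lambda)$ and far from the spare post, so they are taken from ordinary channels. Different props of the circuit lie at different lattice points, so no player is chosen twice.

*Completing the assignment.* The unassigned inactive players and the empty ordinary sites are now equal in number, and there are $O(|\mathcal V|+H)$ of each. Pair them. Join each pair by a simple path of adjacent cells. In every cell of the path, choose a player on an ordinary channel that has not been chosen before. Shift the assignments by one place along the path, so that the unassigned player receives a site and the empty site is filled.

The special channels are unchanged by these shifts. Every site other than a seat now has exactly one inactive player, who uses the channel of that site. This player is within $O(\eta)$ of the site, except that a prop is also displaced toward its seat by an amount in $[\delta,3\delta]$.

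### D. Verifying the Preferences

*Part 1.* Fix any state of the circuit, an inactive player $n$, and a channel $k$ other than its own. The receiver $y_n$ is within $O(\delta)$ of the site $z$ of player $n$. Let $X$ be the pattern of its channel. Empty seats only reduce interference, so by (∗) the interference of player $n$ is at most
$$
F_{X\setminus\{z\}}(z)+O(\delta)\le F_0+O(\delta).
$$
If $k$ has no seat within $R/5$ of $y_n$, then Lemma 5 and (∗) show that the interference on $k$ is at least $F_{X\setminus\{z\}}(z)+\mu-O(\delta)$. This is strictly larger.

Otherwise $k$ has exactly one such seat. Let $z'$ be the position of $y_n$ relative to its post, in the chart. If $|z'|\ge\frac14$, Part 2 of Lemma 5 bounds the interference on $k$ below by $F_0+\mu/16-O(\delta)$. This is again strictly larger.

Finally, suppose that $|z'|<\frac14$. The displacement of the prop raises the interference at $z'$ by at least $c_2\delta$, where $c_2>0$ depends only on $\alpha$. The interference on $k$ is thus at least $F_0+c_2\delta-O(\eta)$. The channel of player $n$ has no seat at this post, since $z$ is not a seat and the sites of a channel are at least $1-O(\eta)$ apart. It therefore has no prop within $R/5$ of $y_n$, and the interference of player $n$ is at most $F_0+O(\eta)$. Since $\eta$ is small compared with $\delta$, Part 1 follows.

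*Part 2.* An active player has interference at most $F_0+O(\delta)$ on both of its channels. No other channel has a seat within $R/5$ of its receiver. Apply Part 1 of Lemma 5 with $X=X(\frac12,\frac12)$, recalling that the posts are far from the boundary. It shows that every other channel has interference at least $F_0+\mu-O(\delta)$.

*Part 3.* By the choice of the props, the actual interference of $v$ on its high channel minus that on its low channel is
$$
\widehat\Delta_v(\mathbf s)=J_v(\mathbf s)+\chi_v+O(\sigma\ell).
$$
By (13), condition (P2) holds with margin $c_1\ell$.

Both $R^\alpha\widehat\Delta_v$ and $\Delta_v$ are affine in the state, and both are $o(1)$ at an undisturbed tie. They have a bounded number of nonzero coefficients. These agree up to $O(\eta)$, apart from the terms from the other arc of a lock. By (G1), those terms total at most $2\cdot8^{-\alpha}+O(\eta)$. Hence
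$$
|R^\alpha\widehat\Delta_v-\Delta_v|\le2^{-\alpha-1},
$$
which gives (P1) with a constant margin.

When both endpoints of a control change from low to high, its tail leaves the channel of the lock and its head enters. This channel is the low channel of the guard's tail $v$. By (G1), the change raises $\widehat\Delta_v$ by at least a positive constant times $R^{-\alpha}$. At an undisturbed rising tie, $\widehat\Delta_v=O(\ell)=o(1)$. So (P3) also holds with a constant margin.

Since $\ell$ is a constant multiple of $r$, all margins are at least $c'r$ for some constant $c'>0$. ∎
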